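# A smoothing ℓ₁-exact penalty method with separate penalty parameters solves convex polynomial programs in polynomially many BFGS iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies a variant of the smoothing ℓ₁-exact penalty method of Birgin, Ferreira, Haeser, Maculan, Mallma Ramirez and Prudente. Each constraint has its own penalty and smoothing parameters. Both are doubled when the constraint is violated, and the penalty parameters are reduced at feasible iterates. The problems considered are convex, are normalized on a ball containing the feasible set, and have a Slater point with margin $\zeta$.

For an objective and $m$ constraints that are polynomials of degree at most $d$ on $\mathbb R^n$, it is proved that the method, with full-memory BFGS as inner solver, finds a feasible $\varepsilon$-optimal point in $O(mn\mathcal L(m^3d^4+\mathcal L))$ BFGS iterations. Here $\mathcal L=\ln(mnd/(\varepsilon\zeta))$ and arithmetic is exact. The bound contains no condition number, and it holds for the hyperbolic, log-exponential and Huber smoothings. On Hadamard manifolds, a bound logarithmic in $1/(\varepsilon\zeta)$ is proved for Newton-type inner solvers, provided that the second derivative of each function varies by a bounded factor along geodesics. Finally, for Newton's method with hyperbolic smoothing, a convex quadratic example shows that a single parameter can be exponentially slower than separate ones.

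**Key words:** penalty methods, multiple penalty parameters, BFGS, polynomial complexity, Hadamard manifolds.

**AMS subject classifications:** 90C25, 90C53, 90C60, 65K05.

## 1 Introduction

The subject of this paper is the convex constrained problem

$$\underset{p\in\mathcal M}{\text{Minimize}}\ f(p)\ \text{ subject to }\ g_j(p)\le 0,\quad j=1,\dots,m, \tag{1}$$

where $\mathcal M$ is an $n$-dimensional Hadamard manifold, for instance $\mathbb R^n$, and $f,g_1,\dots,g_m$ are convex and twice continuously differentiable. The aim is to determine what a penalty method gains by giving each constraint its own parameter.

Building on [17], Birgin et al. [2] proposed a smoothing ℓ₁-exact penalty method on manifolds. It admits a general class of smoothing functions and increases the penalty parameters one constraint at a time. Their analysis allows nonconvex problems, is asymptotic, and takes the solution of the subproblems for granted. In their experiments, the limited-memory BFGS inner solver often failed, and separate parameters showed no advantage over a single one. The latter observation had also been made for augmented Lagrangians in [1]. Two questions follow. Can the subproblems of such a method be kept easy as the accuracy increases? Do separate parameters have any provable benefit?

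Existing theory does not settle these questions. Bounds for the total work of penalty methods on general problem classes are typically powers of $1/\varepsilon$, with constants depending on multipliers and Lipschitz constants; see [15] for convex problems and [9, 24] for recent nonconvex results. Bounds logarithmic in the accuracy and in the data are known for cutting-plane methods and for interior-point methods [19], including those on manifolds [10]. One was recently obtained for a path-following smoothing Newton method for symmetric cone programs [7]. Interior-point theory rests on self-concordance, which the logarithmic barrier lacks already for the constraint $t^4\le1$. As for BFGS, Powell [22] proved convergence on smooth convex functions, and global rates for unconstrained problems are known under strong convexity [11] or a strong form of self-concordance [12]. We know of no earlier polynomial bound for a penalty method driven by BFGS, even for linear programming.

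We work with the function

$$f(p)+\sum_{j=1}^m\sigma_j\big(g_j(p)+\psi_{\theta_j}(g_j(p))\big),\qquad \psi_\theta(t):=\psi(\theta t)/\theta, \tag{2}$$

where $\psi$ is a smooth approximation of the absolute value. This is the function of [2] with one smoothing parameter per constraint, a possibility mentioned there but not pursued. If constraint $j$ is violated at the end of a subproblem, then $\sigma_j$ and $\theta_j$ are doubled. If no constraint is violated, every $\sigma_j$ is multiplied by $4/5$. Under a normalization and Slater's condition with margin $\zeta$, we establish three results.

First, on every Hadamard manifold the method stops after $O(m\ln(m/(\varepsilon\zeta)))$ outer iterations, although the rescaled subproblems are solved only to a fixed accuracy. Moreover, every weighted function stays of size $O(m)$ on the whole region that a descent method can visit (Theorem 5).

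Second, and most importantly, this makes the subproblems easy. For convex polynomials on $\mathbb R^n$, BFGS with Wolfe line searches needs a total number of iterations, and of function and gradient evaluations, that is polynomial in $m$, $n$, the degree and $\ln(1/(\varepsilon\zeta))$ (Theorem 8). No Hessian, barrier or feasible starting point is used. Slater's condition can be dropped if a constraint violation of $\varepsilon$ is accepted (Corollary 9). On Hadamard manifolds, a polynomial bound holds for Newton-type solvers when second derivatives are comparable along geodesics (Theorem 11).

Third, separate parameters can save an exponential factor. We give convex quadratic problems in $\mathbb R^3$, depending on a small $\eta>0$, on which Newton's method with hyperbolic smoothing takes $O(\ln^2(1/\eta))$ steps with separate parameters and at least $c\,\eta^{-1/4}$ steps with a single one (Theorem 12).

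Several ingredients come from earlier work.

- Individual penalty updates go back to Powell [21]. Using different updates at feasible and infeasible iterates is due to Xavier [23] and to Gonzaga and Castillo [8].
- The principle that a constraint with a large multiplier has little slack, and can therefore be doubled safely, underlies Chubanov's algorithm for linear feasibility [5]; see also [4, 6]. This is the closest precedent for Proposition 4.
- Lemma 6 is Powell's trace and determinant argument [22], carried out in coordinates that the algorithm never computes.
- Theorem 11 uses the Hessian stability argument of [14].

The paper is organized as follows. Section 2 fixes the assumptions and recalls some classical facts. Section 3 identifies a property of the parameters that the update preserves. Section 4 presents the algorithm and its complexity. Section 5 contains the comparison with a single parameter, and Section 6 concludes.

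## 2 Basic concepts and terminology

A Hadamard manifold is a complete, simply connected Riemannian manifold of nonpositive curvature. We write $\operatorname{dist}$ for its distance, $B_r[p]$ for a closed ball, and $t_+:=\max\{0,t\}$. Convexity is understood along geodesics. Critical points of convex functions are global minimizers, and $\operatorname{dist}(\cdot,p)^2$ is smooth with positive definite Hessian. All operation counts refer to exact real arithmetic.

### 2.1 Assumptions on the problem

Let $p^0\in\mathcal M$ be the initial point, which may be infeasible. We assume the following.

**(H1)** $g_m(p)=\operatorname{dist}(p,p^0)^2-1$, and $|f|\le1$ and $|g_j|\le 1$ on $B_1[p^0]$ for $j=1,\dots,m$.

**(H2)** There are $p^s\in\mathcal M$ and $\zeta\in(0,1]$ with $g_j(p^s)\le-\zeta$ for $j=1,\dots,m$.

Condition (H1) is a normalization. Given a ball containing the feasible set, one adds it as a constraint and rescales the metric and the functions. The scaling factors affect our bounds only through the logarithms of $\varepsilon$ and $\zeta$. The algorithm knows neither $p^s$ nor $\zeta$.

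Let $p^*$ be a solution of (1), and set $f^*:=f(p^*)$ and $g_0:=f-f^*$. Then $|g_0|\le2$ on $B_1[p^0]$.

### 2.2 Smooth approximations of the absolute value

**Definition 1.** *A differentiable convex function $\psi\colon\mathbb R\to\mathbb R$ is admissible if $\psi'(0)=0$, $\psi'$ is $2$-Lipschitz, and $|\psi(t)-|t||\le1$ for all $t$. We write $\Psi(t):=t+\psi(t)$.*

Examples are the hyperbolic function $\sqrt{1+t^2}$, the function $\ln(e^t+e^{-t})$ and the Huber function. All six families tested in [2] have the form $\psi_\theta$ with $\psi$ admissible. We fix an admissible $\psi$ from now on.

**Lemma 1.** *For all $s,t\in\mathbb R$:*

*(i) $|\Psi(t)-2t_+|\le1$, $\ 0\le\Psi'(t)\le2$ and $\Psi'(0)=1$;*

*(ii) $t\Psi'(t)\ge\Psi(t)-1$;*

*(iii) $\Psi(t)-\Psi(s)-\Psi'(s)(t-s)\ge\frac14(\Psi'(t)-\Psi'(s))^2$.*

*Proof.* Item (i) holds because a convex function at bounded distance from $2t_+$ has slopes in $[0,2]$. Item (ii) follows from $1\ge\Psi(0)\ge\Psi(t)-t\Psi'(t)$. Item (iii) is the standard inequality for convex functions with $2$-Lipschitz derivative [18, Theorem 2.1.5]. □

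### 2.3 Two classical theorems

*Markov's inequality* [3] says that a polynomial of degree at most $d$, bounded in absolute value by $b$ on $[0,1]$, has derivative bounded by $2d^2b$ there. Applying it twice bounds the second derivative by $4d^4b$.

*John's theorem* [13] says that every centrally symmetric convex body $D\subset\mathbb R^n$ satisfies $E\subset D\subset\sqrt n\,E$ for some ellipsoid $E$ with the same center.

## 3 Smooth ℓ₁-exact penalty function with separate parameters

For a vector of weights $\theta=(\theta_0,\dots,\theta_m)\in[1,\infty)^{m+1}$, define

$$P_\theta(p):=\theta_0\,g_0(p)+\sum_{j=1}^m\Psi(\theta_jg_j(p)),\qquad P_\theta^*:=\inf_{\mathcal M}P_\theta. \tag{3}$$

Up to an additive constant, $P_\theta$ is $\theta_0$ times the function (2) with $\sigma_j=\theta_j/\theta_0$. The unknown $f^*$ appears only in that constant. The function $P_\theta$ is convex, since $\Psi$ is convex and nondecreasing. For the analysis, put $b:=640m$ and

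$$V_\theta:=\sum_{j=1}^m\theta_j(g_j)_+,\qquad U_\theta:=\theta_0(g_0)_++V_\theta,\qquad S_\theta:=\{p:U_\theta(p)\le124m\}.$$

The set $S_\theta$ is closed and convex, and it shrinks when any weight grows. By (H1),

$$S_\theta\subset B_{12\sqrt m}[p^0]. \tag{4}$$

**Definition 2.** *The vector $\theta$ is balanced if*

*(B1) $\theta_0g_0+\frac32V_\theta\ge-4m$ on $\mathcal M$;*

*(B2) $\theta_jg_j\ge-b$ on $S_\theta$, for $j=1,\dots,m$.*

Condition (B1) says that the constraint weights are large enough for the penalty to be exact up to $O(m)$. Condition (B2) says that none of them is too large.

### 3.1 Properties of balanced weights

**Lemma 2.** *The vector $\theta=(1,\dots,1)$ is balanced.*

*Proof.* By (H1) and convexity, the gradients of $f$ and of the $g_j$ at $p^0$ have norm at most $2$. With $\varrho=\operatorname{dist}(p,p^0)$, it follows that $g_j(p)\ge-1-2\varrho$ for $j\ge1$ and $g_0(p)\ge-2-2\varrho$. Thus (4) gives (B2). Condition (B1) follows from $-2-2\varrho+\frac32(\varrho^2-1)_+\ge-4$. □

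**Lemma 3.** *Let $\theta$ be balanced. Then:*

*(i) $\frac12U_\theta-5m\le P_\theta\le2U_\theta+m$. In particular, $P_\theta$ has a minimizer and $-5m\le P^*_\theta\le m$.*

*(ii) If $U_\theta(p)\le28m$, then $P_\theta(p)\le57m$ and $\{z:P_\theta(z)\le P_\theta(p)\}\subset S_\theta$.*

*(iii) $|\theta_jg_j|\le b$ on $S_\theta$, for $j=0,\dots,m$.*

*(iv) $\theta_j\le b\,\theta_0/\zeta$, for $j=1,\dots,m$.*

*Proof.* Lemma 1(i) gives

$$|P_\theta-\theta_0g_0-2V_\theta|\le m. \tag{5}$$

This implies the upper bound in (i), and also the lower bound where $g_0>0$. Where $g_0\le0$ we have $U_\theta=V_\theta$, and the lower bound follows from (5) and (B1). The sublevel sets of $U_\theta$ are compact and $U_\theta(p^*)=0$, which completes (i). Item (ii) follows from the two bounds in (i).

In (iii), the upper bounds come from the definition of $S_\theta$. The lower bounds for $j\ge1$ are (B2). For $j=0$, condition (B1) gives $\theta_0g_0\ge-190m$ on $S_\theta$.

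For (iv), let $z$ be the point at parameter $1/\theta_0$ on the geodesic from $p^*$ to $p^s$, parametrized on $[0,1]$. By convexity, $g_j(z)\le-\zeta/\theta_0$ for $j\ge1$, and $\theta_0g_0(z)\le2$. Hence $z\in S_\theta$, and (B2) at $z$ gives the claim. □

The next result shows that a rough solution of the subproblem reveals which weights can be increased.

**Proposition 4.** *Let $\theta$ be balanced and let $P_\theta(p)\le P^*_\theta+1/100$.*

*(i) If $\theta^+$ is obtained by doubling the weights of any set of constraints violated at $p$, then $\theta^+$ is balanced.*

*(ii) If $p$ is feasible, then $f(p)-f^*\le3m/\theta_0$, and the vector $\theta^+$ obtained by multiplying $\theta_0$ by $5/4$ is balanced.*

*In both cases, $U_{\theta^+}(p)\le28m$.*

*Proof.* Let $\hat p$ minimize $P_\theta$. Set $\hat t_j:=\theta_jg_j(\hat p)$, $\lambda_j:=\Psi'(\hat t_j)\in[0,2]$ and

$$L:=\theta_0g_0+\sum_{j=1}^m\lambda_j\theta_jg_j .$$

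The function $L$ is convex and $\operatorname{grad}L(\hat p)=\operatorname{grad}P_\theta(\hat p)=0$. By Lemma 1(ii),

$$L(z)\ge L(\hat p)\ge P^*_\theta-m,\qquad\forall z\in\mathcal M. \tag{6}$$

With $t_j:=\theta_jg_j(p)$, Lemma 1(iii) yields

$$\frac1{100}\ge P_\theta(p)-P_\theta(\hat p)=L(p)-L(\hat p)+\sum_{j=1}^m\big[\Psi(t_j)-\Psi(\hat t_j)-\lambda_j(t_j-\hat t_j)\big]\ge\frac14\sum_{j=1}^m(\Psi'(t_j)-\lambda_j)^2 .$$

Therefore $|\Psi'(t_j)-\lambda_j|\le1/5$. Since $\Psi'$ is nondecreasing and $\Psi'(0)=1$,

$$g_j(p)>0\ \Rightarrow\ \lambda_j\ge\tfrac45,\qquad\qquad g_j(p)\le0\ \Rightarrow\ \lambda_j\le\tfrac65. \tag{7}$$

Consider (i). Condition (B1) persists because $V_\theta$ can only increase. Condition (B2) persists for the unchanged weights because $S_{\theta^+}\subset S_\theta$. Let $j$ be a doubled index and let $z\in S_\theta$. By (6) and Lemma 3(i),

$$\lambda_j\theta_jg_j(z)\ge L(z)-2U_\theta(z)\ge-6m-248m=-254m .$$

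By (7), $2\theta_jg_j(z)\ge-635m\ge-b$, which proves (i).

Consider (ii). By (5), $\theta_0g_0(p)\le P_\theta(p)+m\le3m$. Since $g_0(p)\ge0$, inequality (5) also gives $P^*_\theta\ge-m-1/100$. Thus (6) and (7) imply

$$\theta_0g_0+\tfrac65V_\theta\ge L\ge-3m\quad\text{on }\mathcal M .$$

Multiplying by $5/4$ gives (B1) for $\theta^+$. Condition (B2) persists because $S_{\theta^+}\subset S_\theta$.

Finally, $P_\theta(p)\le2m$, so Lemma 3(i) gives $U_\theta(p)\le14m$. No weight is more than doubled, whence $U_{\theta^+}(p)\le28m$. □

## 4 Smooth ℓ₁-exact penalty algorithm with separate parameters

**Algorithm 1**

**Step 0. (Initialization)** Take $0<\varepsilon\le1/(2400m)$. Set $\theta^1=(1,\dots,1)$ and $k\leftarrow1$.

**Step 1. (Subproblem)** Compute $p^k$ such that

$$P_{\theta^k}(p^k)\le P^*_{\theta^k}+1/100. \tag{8}$$

**Step 2. (Update)** If $p^k$ is infeasible, obtain $\theta^{k+1}$ by doubling $\theta^k_j$ for every $j\ge1$ with $g_j(p^k)>0$. If $p^k$ is feasible and $\theta_0^k\ge3m/\varepsilon$, stop. Otherwise, obtain $\theta^{k+1}$ by multiplying $\theta^k_0$ by $5/4$.

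**Step 3. (New iteration)** Set $k\leftarrow k+1$ and return to Step 1.

The test for increasing a weight is test (25) of [2] with forcing parameter zero. We will see that (8) can be guaranteed without knowing $P^*_{\theta^k}$.

### 4.1 Analysis of the outer iterations

**Theorem 5.** *Assume (H1) and (H2). At every iteration of Algorithm 1, the vector $\theta^k$ is balanced, its entries are at most $\Theta:=2560m^2/(\varepsilon\zeta)$, and*

$$P_{\theta^k}(p^{k-1})\le57m,\qquad\{z:P_{\theta^k}(z)\le P_{\theta^k}(p^{k-1})\}\subset S_{\theta^k}. \tag{9}$$

*The algorithm stops within $1+(m+1)\log_{5/4}\Theta$ iterations, at a feasible point with $f(p^k)\le f^*+\varepsilon$.*

*Proof.* By Lemma 2, $\theta^1$ is balanced, and $U_{\theta^1}(p^0)\le m+2\le28m$. Proposition 4 and induction show that $\theta^k$ is balanced and that $U_{\theta^k}(p^{k-1})\le28m$ for all $k$. Lemma 3(ii) then gives (9).

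Step 2 keeps $\theta_0^k\le4m/\varepsilon$, so Lemma 3(iv) bounds all the weights by $\Theta$. Every iteration but the last multiplies the product of the $m+1$ weights by at least $5/4$, which bounds the number of iterations. The final assertion is Proposition 4(ii). □

In the rest of this section, Step 1 is carried out by a descent method started at $p^{k-1}$. By (9), its iterates and all minimizers of $P_{\theta^k}$ lie in $S_{\theta^k}$. This set has diameter at most $24\sqrt m$ by (4). By convexity, the usual test

$$\|\operatorname{grad}P_{\theta^k}(p^k)\|\le\varepsilon \tag{10}$$

therefore implies (8). We now show that (8) is also guaranteed after an explicit number of inner iterations.

### 4.2 Complexity with BFGS as inner solver

Let $\mathcal M=\mathbb R^n$ and fix $0<c_1<c_2<1$. Implied constants in this subsection depend only on $c_1$ and $c_2$. The BFGS method for a function $F$ starts from $x_0$ and $B_0=I$. With $\xi_i:=\nabla F(x_i)$, it sets $v_i=-B_i^{-1}\xi_i$, $s_i=\alpha_iv_i$ and $x_{i+1}=x_i+s_i$, where $\alpha_i>0$ satisfies the Wolfe conditions

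$$F(x_{i+1})\le F(x_i)+c_1\langle\xi_i,s_i\rangle,\qquad\langle\xi_{i+1},s_i\rangle\ge c_2\langle\xi_i,s_i\rangle. \tag{11}$$

With $y_i:=\xi_{i+1}-\xi_i$, the update is

$$B_{i+1}=B_i-\frac{B_is_is_i^TB_i}{\langle B_is_i,s_i\rangle}+\frac{y_iy_i^T}{\langle y_i,s_i\rangle}.$$

The matrices remain positive definite, and $\det B_{i+1}=\det B_i\cdot\langle y_i,s_i\rangle/\langle B_is_i,s_i\rangle$; see [20].

To count evaluations, we use the bracketing line search of [16]. It starts with the trial step $1$ and the bracket $[0,\infty)$. A trial step that violates the first condition in (11) becomes the upper end, and one that violates only the second becomes the lower end. The trial step is doubled while the bracket is unbounded, and is its midpoint afterwards.

The point of the next lemma is that the thinness $r$ of the set enters only through its logarithm.

**Lemma 6.** *Let $F$ be convex and continuously differentiable. Let $S$ be a compact convex set containing $\{F\le F(x_0)\}$ and a ball of radius $r\le1$. Suppose that $\Lambda\ge\max\{1,\operatorname{diam}(S)^2\}$ and*

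$$\langle\nabla F(x')-\nabla F(x),u\rangle^2\le\Lambda\,\langle\nabla F(x')-\nabla F(x),x'-x\rangle,\qquad\forall x,x'\in S,\ u\in S-S. \tag{12}$$

*Given $\varepsilon\in(0,1)$, run BFGS until $\|\xi_i\|\le\varepsilon$ or until*

$$N:=\left\lceil n\max\left\{\frac{600\,\Lambda}{c_1(1-c_2)},\ 2\ln\frac{2n\Lambda}{r^2}\right\}\right\rceil \tag{13}$$

*iterations have been made. Then:*

*(i) if $N$ iterations are made, $F(x_N)\le\min F+1/100$;*

*(ii) the line searches use $O(N\ln(N\Lambda/(r\varepsilon)))$ trial steps in total.*

*Proof.* By John's theorem, there is a centered ellipsoid $E$ with $E\subset S-S\subset\sqrt nE$. The method is invariant under linear changes of variables, provided that $B_0$ is transformed as a quadratic form. We use coordinates in which $E$ is the unit ball, and denote the new norm by $|\cdot|$.

The original norm is at most $\sqrt\Lambda$ on $E$, and the original ball of radius $r$ about $0$ lies in $\sqrt nE$. Hence $(r^2/n)I\preceq B_0\preceq\Lambda I$ in the new coordinates. For the same reason, $|\xi_i|\ge r\varepsilon/\sqrt n$ whenever iteration $i$ is performed. By (12), $|y_i|^2\le\Lambda\langle y_i,s_i\rangle$.

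Put $a_i:=-\langle\xi_i,s_i\rangle>0$ and $T:=2N\Lambda$. Since $B_is_i=-\alpha_i\xi_i$,

$$\langle B_is_i,s_i\rangle=\alpha_ia_i,\qquad X_i:=\frac{|B_is_i|^2}{\langle B_is_i,s_i\rangle}=\frac{\alpha_i|\xi_i|^2}{a_i}.$$

The update gives $\operatorname{tr}B_{i+1}\le\operatorname{tr}B_i-X_i+\Lambda$, and $\operatorname{tr}B_0\le n\Lambda\le N\Lambda$. So, after any number $k\le N$ of iterations,

$$\operatorname{tr}B_k+\sum_{i<k}X_i\le T. \tag{14}$$

By (11), $\langle y_i,s_i\rangle\ge(1-c_2)a_i$, so $\det B_{i+1}\ge(1-c_2)\det B_i/\alpha_i$. Together with $\det B_k\le(T/n)^n$ and $\det B_0\ge(r^2/n)^n$, this yields

$$\prod_{i<k}\alpha_i\ge(1-c_2)^k\,(r^2/T)^n. \tag{15}$$

To prove (i), let $\Delta_i:=F(x_i)-\min F$, and assume $\Delta_N>0$. Convexity gives $\Delta_i\le\sqrt n\,|\xi_i|$, and (11) gives $\Delta_i-\Delta_{i+1}\ge c_1a_i$. Therefore

$$\frac1{\Delta_{i+1}}-\frac1{\Delta_i}\ge\frac{c_1a_i}{n|\xi_i|^2}=\frac{c_1}{n}\,\frac{\alpha_i}{X_i}.$$

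Sum over $i$ and apply the arithmetic-geometric mean inequality, first to $\alpha_i/X_i$ and then to $X_i$. By (14) and (15),

$$\frac1{\Delta_N}\ge\frac{c_1N}{n}\cdot\frac{(1-c_2)(r^2/T)^{n/N}}{2\Lambda}.$$

Now $T/r^2=(N/n)(2n\Lambda/r^2)$, so (13) gives $(T/r^2)^{n/N}\le e^{1/e+1/2}\le e$. Thus $1/\Delta_N\ge300/e>100$.

To prove (ii), let $\varphi(\alpha):=F(x_i+\alpha v_i)$. By convexity, the first condition in (11) holds exactly on an interval $[0,\alpha^+]$, and the second exactly on an interval $[\alpha^-,\infty)$. Here $\varphi'(\alpha^-)=c_2\varphi'(0)$ and $\varphi'(\alpha^+)\ge c_1\varphi'(0)$, so $\alpha^-<\alpha^+$. The bracket always contains $[\alpha^-,\alpha^+]$. Hence the number of trials is

$$O\big(1+(\ln\alpha^+)_++(-\ln(\alpha^+-\alpha^-))_+\big).$$

Since $\alpha^+|v_i|\le\sqrt n$ and $|\xi_i|\le T|v_i|$, we have $\alpha^+\le nT/(r\varepsilon)$. By (12), $\varphi'$ is $\Lambda|v_i|^2$-Lipschitz on $[0,\alpha^+]$. Consequently,

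$$\alpha^+-\alpha^-\ge(c_2-c_1)\,q_i/T,\qquad q_i:=\langle B_is_i,s_i\rangle/|s_i|^2\le T .$$

Using $|s_i|^2\le n$ and $X_i\le T$, we get $q_i\ge\alpha_ia_i/n\ge\alpha_i^2|\xi_i|^2/(nT)$. It follows that

$$1\le T/q_i\le\big(nT/(r\varepsilon\alpha_i)\big)^2 .$$

Summing logarithms and using (15) proves (ii). □

For polynomial data, balanced weights give (12) with a constant that depends only on $m$ and the degree.

**Lemma 7.** *Let $f,g_1,\dots,g_m$ be convex polynomials of degree at most $d$, and let $\theta$ be balanced. Then $S_\theta$ contains a ball of radius $r:=1/\max_j\theta_j$. Moreover, $F=P_\theta$ satisfies (12) on $S_\theta$ with $\Lambda:=33\,m\,d^4b^2\ge\operatorname{diam}(S_\theta)^2$.*

*Proof.* The convex function $U_\theta$ vanishes at $p^*$ and is at most $(m+2)/r$ on $B_1[p^0]$. Hence $S_\theta$ contains the ball $p^*+r(B_1[p^0]-p^*)$. The bound on the diameter follows from (4).

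Let $x,z\in S_\theta$ and $0\le j\le m$. By Lemma 3(iii), the polynomial $t\mapsto\theta_jg_j(x+t(z-x))$ is bounded by $b$ on $[0,1]$. Markov's inequality gives

$$|\theta_j\langle\nabla g_j(x),z-x\rangle|\le2d^2b,\qquad\theta_j\nabla^2g_j(x)[z-x,z-x]\le4d^4b .$$

Every $u\in S_\theta-S_\theta$ has the form $(z-x)-(z'-x)$ with $z,z'\in S_\theta$, and $\nabla^2g_j(x)$ is positive semidefinite. Therefore

$$|\theta_j\langle\nabla g_j(x),u\rangle|\le4d^2b,\qquad\theta_j\nabla^2g_j(x)[u,u]\le16d^4b. \tag{16}$$

Now let $x,x'\in S_\theta$, $s:=x'-x$ and $x_t:=x+ts$. Since $\Psi'$ is nondecreasing and $2$-Lipschitz, there are measurable functions $\omega_j(t)\in[0,2]$ such that, almost everywhere,

$$\tfrac{d}{dt}\Psi'(\theta_jg_j(x_t))=\omega_j(t)\,\theta_j\langle\nabla g_j(x_t),s\rangle .$$

Thus $\nabla P_\theta(x')-\nabla P_\theta(x)=Gs$, where

$$G:=\int_0^1\Big(\theta_0\nabla^2g_0+\sum_{j=1}^m\big[\Psi'(\theta_jg_j)\,\theta_j\nabla^2g_j+\omega_j\theta_j^2\,\nabla g_j\nabla g_j^T\big]\Big)dt$$

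and the data are evaluated at $x_t$. The matrix $G$ is positive semidefinite. By (16),

$$G[u,u]\le16(2m+1)d^4b+32\,m\,d^4b^2\le\Lambda. \tag{17}$$

The Cauchy–Schwarz inequality $\langle Gs,u\rangle^2\le G[u,u]\,G[s,s]$ now gives (12). □

We can now state the main result.

**Theorem 8.** *Let $\mathcal M=\mathbb R^n$, let $f,g_1,\dots,g_m$ be convex polynomials of degree at most $d$ satisfying (H1) and (H2), and let $\psi$ be admissible. In Step 1, run BFGS from $p^{k-1}$ with $B_0=I$. Stop when (10) holds or when the number of iterations reaches (13), with $\Lambda$ and $r$ given by Lemma 7 for $\theta^k$. Then Algorithm 1 returns a feasible point $p$ with $f(p)\le f^*+\varepsilon$ after*

$$O\big(m\,n\,\mathcal L\,(m^3d^4+\mathcal L)\big)\ \text{ BFGS iterations},\qquad\mathcal L:=\ln\frac{mnd}{\varepsilon\zeta}.$$

*The number of evaluations of the data and their gradients is $O(m\,n\,\mathcal L^2(m^3d^4+\mathcal L))$.*

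*Proof.* Suppose that (8) held at all earlier outer iterations. By Theorem 5, $\theta^k$ is balanced and (9) holds. By Lemma 7, we may apply Lemma 6 with $F=P_{\theta^k}$ and $S=S_{\theta^k}$. Either stopping condition then implies (8). By induction, (8) holds at every outer iteration.

Theorem 5 bounds the number of outer iterations by $O(m\mathcal L)$ and gives $1/r\le\Theta$. Since $\Lambda=O(m^3d^4)$, we obtain $N=O(n(m^3d^4+\mathcal L))$ and $\ln(N\Lambda/(r\varepsilon))=O(\mathcal L)$. Lemma 6 gives both counts. □

Apart from the line search, a BFGS iteration costs $O(n^2)$ operations when the inverse matrix is updated. Slater's condition can be removed as follows, which also allows affine equality constraints written as pairs of inequalities.

**Corollary 9.** *In Theorem 8, replace (H2) by the existence of a feasible point in $B_{1/2}[p^0]$. Apply the method with $(g_j-\varepsilon)/2$ in place of $g_j$ for $1\le j<m$. It returns $p\in B_1[p^0]$ with $g_j(p)\le\varepsilon$ for all $j\ge1$ and $f(p)\le f^*+\varepsilon$. The same bounds hold with $\mathcal L=\ln(mnd/\varepsilon)$.*

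*Proof.* The modified problem satisfies (H1), and (H2) with $\zeta=\varepsilon/2$. Its optimal value is at most $f^*$. □

### 4.3 Complexity on Hadamard manifolds

Let $\mathcal M$ again be any Hadamard manifold. In place of polynomial data, assume the following.

**(H3)** There is $K\ge1$ such that $(g_j\circ\gamma)''(s)\le K\,(g_j\circ\gamma)''(t)$ for $j=0,\dots,m$, all geodesics $\gamma\colon[0,1]\to B_{12\sqrt m}[p^0]$ and all $s,t\in[0,1]$.

Convex quadratics on $\mathbb R^n$ satisfy this with $K=1$. If the sectional curvature is at least $-\kappa^2$, Hessian comparison shows that squared distances to points of the ball satisfy it with $K=1+24\kappa\sqrt m$. Define the positive definite quadratic form

$$Q_p(v):=\sum_{j=0}^m\theta_j\operatorname{Hess}g_j(p)[v,v]+\sum_{j=1}^m\theta_j^2\langle\operatorname{grad}g_j(p),v\rangle^2,\qquad v\in T_p\mathcal M .$$

**Lemma 10.** *Assume (H3). Let $\theta$ be balanced, let $\gamma\colon[0,1]\to S_\theta$ be a geodesic, and put $q(t):=Q_{\gamma(t)}(\gamma'(t))$. Then $q(s)\le33K^2b\,q(t)$ and $q(t)\le K^2b^3$ for all $s,t\in[0,1]$.*

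*Proof.* Let $u_j:=\theta_jg_j\circ\gamma$, so that $|u_j|\le b$ by Lemma 3(iii). We have

$$\min u_j''\le4\big(u_j(0)+u_j(1)-2u_j(\tfrac12)\big)\le16b .$$

By (H3), $u_j''\le16Kb$. The mean value theorem then gives $|u_j'|\le2b+16Kb\le18Kb$. These bounds imply $q\le325mK^2b^2\le K^2b^3$.

Also, $|u_j'(s)-u_j'(t)|^2\le(\max u_j'')^2\le16K^2b\,u_j''(t)$. Hence $u_j'(s)^2\le2u_j'(t)^2+32K^2b\,u_j''(t)$. Summing over $j$ and using (H3) proves the first inequality. □

A *Newton-type step* at $p\in S_\theta$ uses a quadratic form $H$ with

$$Q_p/(3b^3)\le H\le2Q_p. \tag{18}$$

It computes the minimizer $v$ of $\langle\operatorname{grad}P_\theta(p),v\rangle+\frac12H(v)$. It then moves to $\exp_p(\alpha v)$, where $\alpha$ is the largest of $1,\frac12,\frac14,\dots$ that decreases $P_\theta$ by at least $\alpha H(v)/4$.

The Gauss–Newton choice $H=Q_p$ is available for every admissible $\psi$. For $\psi(t)=\sqrt{1+t^2}$, both $\Psi'$ and $\Psi''$ take values in $[1/(3b^3),2]$ on $[-b,b]$. By Lemma 3(iii), the exact Hessian of $P_\theta$ then satisfies (18) when $\theta$ is balanced, so Newton's method is included.

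**Theorem 11.** *Assume (H1)–(H3) and put $\Gamma:=200K^2b^4$.*

*(i) For every admissible $\psi$, $\lceil800\Gamma^2\rceil$ Newton-type steps from $p^{k-1}$ give (8). Thus Algorithm 1 needs $O(K^4m^9\ln(m/(\varepsilon\zeta)))$ such steps in total.*

*(ii) If $\mathcal M=\mathbb R^n$, the data have degree at most two, and $\psi(t)=\sqrt{1+t^2}$, then Newton's method reaches (10) within $O(m^8\ln(m/(\varepsilon\zeta)))$ steps in each subproblem.*

*Proof.* As in Theorem 8, we argue by induction on the outer iterations, so that Theorem 5 applies. Let $p$ be an inner iterate that is not a minimizer. Put

$$\Delta:=P_\theta(p)-P^*_\theta,\qquad\delta^2:=H(v)=-\langle\operatorname{grad}P_\theta(p),v\rangle,\qquad\varphi(\alpha):=P_\theta(\exp_p(\alpha v)).$$

Let $\bar\alpha>0$ satisfy $\varphi(\bar\alpha)=\varphi(0)$. By (9), the geodesic stays in $S_\theta$ on $[0,\bar\alpha]$. Since $\Psi'$ is bounded by $2$ and is $2$-Lipschitz, Lemma 10 and (18) give

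$$\varphi''\le66K^2b\,Q_p(v)\le\Gamma\delta^2$$

almost everywhere on that interval. Hence $\bar\alpha\ge2/\Gamma$, and every $\alpha\le1/\Gamma$ passes the decrease test. The step therefore reduces $P_\theta$ by at least $\delta^2/(8\Gamma)$.

Let $\exp_p(u)$ be a minimizer of $P_\theta$. Convexity, the Cauchy–Schwarz inequality and Lemma 10 give $\Delta\le\delta\sqrt{H(u)}\le\delta\sqrt\Gamma$. So $\Delta$ decreases by at least $\Delta^2/(8\Gamma^2)$ in each step, and it is at most $8\Gamma^2/i$ after $i$ steps. This proves (i).

In (ii) we have $K=1$, and (18) holds for the Hessian throughout $S_\theta$. By Lemma 10, the second derivative of $t\mapsto P_\theta(p+tu)$ is at least $H(u)/\Gamma$ on $[0,1]$. It follows that $\Delta\le\Gamma\delta^2/2$, so each step multiplies $\Delta$ by at most $1-1/(4\Gamma^2)$. Initially $\Delta\le62m$, by (9) and Lemma 3(i). Applying (17) with $x'=x=p$ gives $\|\nabla^2P_\theta(p)\|\le\Lambda/r^2$. Therefore

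$$\|\nabla P_\theta(p)\|^2\le\Lambda\delta^2/r^2\le8\Gamma\Lambda\Theta^2\Delta,$$

and (ii) follows. □

## 5 Comparison with a single penalty parameter

The *single-parameter variant* of Algorithm 1 doubles all of $\theta_1,\dots,\theta_m$ whenever $p^k$ is infeasible. We compare the two versions on a problem in which every constraint gradient has norm between $1/2$ and $2$ where that constraint is active.

For $(x,z)\in\mathbb R^2\times\mathbb R$, let

$$a_1=(\tfrac45,\tfrac35),\qquad a_2=(\tfrac45,-\tfrac35),\qquad h_1(x)=0.99-\langle a_1,x\rangle,\qquad h_2(x)=-\langle a_2,x\rangle .$$

Take $f\equiv0$, $p^0=0$ and the five constraints

$$\pm z/2+\eta\,h_1(x)\le0,\qquad\pm z/2+\eta\,h_2(x)\le0,\qquad\|x\|^2+z^2-1\le0. \tag{19}$$

For small $\eta>0$, (H1) holds, and (H2) holds with $p^s=(0.995a_1,0)$ and $\zeta=\eta/200$. With a single parameter, the nearly opposite linear constraints force a large weight on the ball constraint. Newton's method then has to creep along the sphere, as in the Maratos effect [20].

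**Theorem 12.** *Let $\psi(t)=\sqrt{1+t^2}$ and $\varepsilon=\eta^2$. Solve each subproblem for (19) by Newton's method with the backtracking of Section 4.3, starting at $p^{k-1}$ and stopping by (10). There is $c>0$ such that, for all small $\eta$, Algorithm 1 stops after $O(\ln^2(1/\eta))$ Newton steps, whereas its single-parameter variant needs at least $c\,\eta^{-1/4}$.*

*Proof.* The upper bound follows from Theorems 5 and 11(ii). For the lower bound, let $\theta$ now denote the common constraint weight. Below, $c$ and $C$ are positive constants independent of $\eta$.

The penalty function is even in $z$, so all Newton iterates have $z=0$. On that plane it equals

$$P(x)=\Psi(t)+2\Psi(\theta\eta h_1(x))+2\Psi(\theta\eta h_2(x)),\qquad t:=\theta(\|x\|^2-1).$$

Its gradient is $2\mu x-\lambda_1a_1-\lambda_2a_2$, where $\mu:=\theta\Psi'(t)$ and $\lambda_i:=2\theta\eta\,\Psi'(\theta\eta h_i(x))$. The hyperbolic function satisfies $\Psi(s)>2s_+$ and $\Psi(2s)\le2\Psi(s)$ for all $s$, and also

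$$\Psi'(s)\le\frac1{2s^2}\quad(s<0),\qquad\qquad\frac{\Psi'(s)}{\Psi''(s)}=(1+s^2)\Psi(s)\le C(1+|s|)\quad(s\le6). \tag{20}$$

We have $P\le5$ at $p^s$. At an outer iterate, convexity and (10) give

$$2(\|x\|^2-1)\le P(x)\le5+\eta^2(\|x\|+1).$$

Hence $\|x\|\le2$ and $P(x)\le6$ there. Doubling $\theta$ at most doubles $P$, and the first subproblem starts with $P(0)\le12$. Thus every inner iterate satisfies $P\le12$, and in particular $t\le6$.

Let $\Sigma:=\{x\ne0:|x_2|\le x_1/4\}$. On $\Sigma$ we have $\frac12\|x\|\le\langle a_i,x\rangle\le0.93\|x\|$ for $i=1,2$. So $\Sigma$ contains no feasible point.

Consider an outer iterate with $\theta\eta\le1/100$. Then $|\lambda_i-2\theta\eta|\le0.06\,\theta\eta$, and (10) yields $2\mu x_1\ge3\theta\eta$ and $2\mu|x_2|\le0.1\,\theta\eta$. Therefore $|x_2|\le x_1/30$, the iterate is infeasible, and $\theta$ is doubled.

Let $\bar x$ be the last such iterate, so that $\theta\eta>1/200$ at $\bar x$ and afterwards. At $\bar x$ we have $\Psi'(t)\ge\eta/2$, and (20) gives $\|\bar x\|^2\ge1-200\sqrt\eta$. Since $t\le6$, the point $\bar x$ and all later iterates satisfy

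$$\|x\|^2\le1+1200\,\eta. \tag{21}$$

Now consider a later Newton step $v$ from a point $x\in\Sigma$. By (21), $h_1(x)\ge1/20$, so $P\le12$ forces $\theta\eta\le60$. Hence $\lambda_1,\lambda_2\ge c$. With $\omega_i:=2\theta^2\eta^2\Psi''(\theta\eta h_i(x))>0$ and $\tilde\lambda_i:=\lambda_i-\omega_i\langle a_i,v\rangle$, the Newton equation reads

$$\tilde\lambda_1a_1+\tilde\lambda_2a_2=\big(2\mu+4\theta^2\Psi''(t)\langle x,v\rangle\big)x+2\mu v. \tag{22}$$

We claim that

$$\langle x,v\rangle<0\quad\Longrightarrow\quad\|x\|^2\ge1-C\sqrt\eta\ \text{ and }\ \langle x,v\rangle\ge-C\sqrt\eta. \tag{23}$$

Assume $\langle x,v\rangle<0$, and choose a unit vector $e\perp x$ with $\langle e,v\rangle\ge0$. The vectors $a_1,a_2$ lie on opposite sides of $x$. Label them $a_+,a_-$ so that $\langle a_-,e\rangle<0<\langle a_+,e\rangle$. Then $\langle a_-,v\rangle\le0$, so $\tilde\lambda_-\ge c$. The component of (22) along $e$ gives $\tilde\lambda_+>0$. The component along $x$ then gives

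$$2\mu+4\theta^2\Psi''(t)\langle x,v\rangle\ge c/2\cdot\|x\|^{-1}\ge c/4 .$$

In particular, $\mu\ge c/8$. As $\theta\le60/\eta$, the first inequality in (20) gives $t\ge-C\eta^{-1/2}$. The display also gives $|\langle x,v\rangle|\le\Psi'(t)/(2\theta\Psi''(t))$. Using (20) and $\theta\ge1/(200\eta)$, we obtain (23).

For a step length $\alpha\in(0,1]$,

$$\|x+\alpha v\|^2=\|x\|^2+2\alpha\langle x,v\rangle+\alpha^2\|v\|^2 .$$

If $\langle x,v\rangle\ge0$, the norm does not decrease. Otherwise, (23) bounds the new squared norm below by $1-3C\sqrt\eta$. By induction, $\|x\|^2\ge1-C'\sqrt\eta$ with $C':=\max\{200,3C\}$, as long as the iterates have stayed in $\Sigma$.

Combining this with (21) and (23) shows that each such step has length $O(\eta^{1/4})$. The point $\bar x$ is at distance at least $1/10$ from the complement of $\Sigma$, and the algorithm cannot stop in $\Sigma$. This proves the lower bound. □

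## 6 Conclusion

When each smoothing parameter is tied to its own penalty parameter and the penalty parameters are reduced at feasible iterates, increasing only the weights of violated constraints keeps every subproblem well scaled. For normalized convex polynomial programs, this turns a smoothing ℓ₁-exact penalty method with BFGS into an algorithm of polynomial complexity. For Newton's method with hyperbolic smoothing, the gain over a single parameter can be exponential, so the absence of an advantage observed in [2] is not a general phenomenon.

The results have clear limits. They concern Algorithm 1 above and convex problems, not the unmodified method of [2]. The exponents and constants have not been optimized, they do not improve on cutting-plane bounds, and rounding errors are not analyzed. The BFGS theorem is Euclidean and uses the full matrix, and the lower bound is proved only for Newton's method. It remains open whether Theorem 8 extends to Riemannian or limited-memory BFGS, and whether BFGS with a single parameter can be exponentially slow.
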